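# Learning a Focally Sparse Network from a Few Periods near the Spatial Unit Root

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many periods are needed to find the links missing from a recorded network of $p$ units in a spatial autoregression. The theory of Chernozhukov, Huang and Wang (2021) requires more periods than missing links. We show that a bounded number can suffice when the network effect satisfies $1-\rho=p^{-\beta}$ for some $\beta>0$. Let the recorded network be connected and undirected, with bounded degrees and volume growth of order less than four. Let $p^\alpha$ undirected latent links, $0<\alpha<1$, be placed uniformly at random. If the errors are light-tailed and conditionally independent with bounded densities, a simple estimator finds almost all of these links from a fixed number of periods, without instruments. For periodic lattices, unit weights and Gaussian errors, we determine the critical $\alpha$ for every fixed panel length. Above it, no estimator finds a positive fraction of the links. With one period and $\beta\ge2/3$, the critical numbers of links are $p^{2/3}$, $p^{1/2}$ and $p^{1/3}$ in dimensions one, two and three. In dimension four or more, no bounded panel suffices.

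*Keywords:* latent links, spatial unit root, short panels, information-theoretic lower bounds, small-world networks.

## 1 Introduction

Recorded networks are rarely complete, and a growing literature uses outcomes to repair them. Chernozhukov et al. (2021), henceforth CHW, write the interaction matrix as a known focus plus a sparse deviation,

$$y_t=\rho Wy_t+\Delta y_t+\varepsilon_t,\qquad y_t\in\mathbb R^p,\quad t=1,\dots,n.$$

They estimate $\Delta$ by regularized GMM. Their sparsity condition allows $s=o(n)$ nonzero parameters, and their restricted isometry lemma asks for $n\gg s\log(ep/s)$. We construct a class of designs in which $n$ is fixed while $s$ is a power of $p$, and we prove lower bounds that identify the largest possible power on lattices.

Other methods that estimate individual links from outcomes also draw on the time dimension, see Manresa (2013), De Paula et al. (2019) and Juodis et al. (2026). Lewbel et al. (2024) and Li et al. (2026) study the spillover coefficient when the network is mismeasured. For Gaussian graphical models, order $\log p$ observations are necessary in the worst case (Wang et al., 2010). Misra et al. (2020) and Kelner et al. (2020) show that poor conditioning need not raise this order. In our designs, poor conditioning lowers it to a constant. Dagan et al. (2021) estimate Ising interactions from one sample, but their Frobenius error bound does not locate individual links. We know of no earlier threshold for link recovery in a spatial autoregression with a fixed number of periods.

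Strong spatial persistence is studied by Lee and Yu (2013) and Müller and Watson (2024), with a focus on coefficient estimation and spurious regression. Our design combines it with the small-world model of Newman and Watts (1999). Several further ideas are borrowed. Zhu and Giannakis (2012) use the fact that a known Laplacian, applied to a snapshot of a modified power grid, leaves a sparse sum of dipoles. Pairing the ends of these dipoles resembles the geometric matching problem of Kunisky and Niles-Weed (2022). Their points are independent, whereas ours are dependent and are generated by the unknown links. The effect of shortcuts on the Laplacian spectrum was described by Monasson (1999), and four is the known critical dimension of the membrane model (Kurt, 2009). Our lower bounds apply the switching method (McKay and Wormald, 1990) to a posterior distribution, together with a sampling argument in the style of Spielman and Srivastava (2011).

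There are three contributions. First, Theorem 3.1 gives recovery from a bounded panel for every connected, undirected, bounded-degree focus with growth order $d<4$. It assumes $1-\rho=p^{-\beta}$ and $s=p^\alpha$ uniformly placed undirected links, whose weights may be unknown. Second, Theorem 3.2 treats periodic lattices with unit weights and Gaussian errors. The recoverable fraction of links drops from one to zero at the following value of $\alpha$.

| Focus | Critical exponent $\alpha^*$ |
|---|---|
| Ring ($d=1$) | $\min\{n\beta,\ 2n/(2n+1)\}$ |
| Square lattice ($d=2$) | $\min\{n\beta,\ n/(n+1)\}$ |
| Cubic lattice ($d=3$) | $\min\{n\beta/2,\ n/(n+2)\}$ |

Third, Theorem 3.3 gives a lower bound for every connected, undirected, bounded-degree focus. It shows that neither $\beta>0$ nor $d<4$ can be dropped from the first result.

We write $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ for vector norms, $e_j$ for unit vectors, and $\preceq$ for the semidefinite order. For a matrix $L$ and a scalar $\theta$, $L+\theta$ means $L+\theta I$. The history of unit $j$ is $y_j=(y_{j,t})_{t\le n}\in\mathbb R^n$, and $\bar y=p^{-1}\sum_jy_j$. Limits are taken as $p\to\infty$. The positive constants $c,C$ do not depend on $p$ and may change between lines.

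Section 2 presents the model and the estimator. Section 3 contains the results and their proofs. Three published inequalities and an elementary spectral calculation are collected in the Appendix.

## 2 Model and Estimation

### 2.1 Simple example

We begin with a heuristic, which is not used in the proofs. Let the focus be a ring, let $n=1$, and let $\rho$ be very close to one. The second difference $u_j=2y_j-y_{j-1}-y_{j+1}$ is then of the size of the noise, unless $j$ has a latent neighbour $k$. In that case $u_j\approx y_k-y_j$. Each end of a latent link therefore reports the outcome at the other end.

With $s$ links, the ring is cut into stretches of length about $g=p/s$. Over one stretch, the accumulated shocks give slopes of size $g^{1/2}$ and levels of size $g^{3/2}$. The pair $(y_j,y_k-y_j)$ thus takes about $g^2$ distinguishable values. The ends can be paired if $s\ll g^2$, that is, if $s\ll p^{2/3}$.

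### 2.2 General model

Let $A_0$ be the adjacency matrix of an undirected recorded graph. Let $D_0$ be its degree matrix, $L_0=D_0-A_0$ its Laplacian, and $W=D_0^{-1}A_0$. Distances and the balls $\mathcal B(j,r)$ always refer to this graph.

The latent links are $(j_i,k_i)$, $i=1,\dots,s$, with weights $\omega_i$. Put $b_i=e_{j_i}-e_{k_i}$ and

$$A=A_0+\sum_i\omega_i(e_{j_i}e_{k_i}^\top+e_{k_i}e_{j_i}^\top),\qquad D=\operatorname{diag}(A\mathbf 1),\qquad L=D-A=L_0+\sum_i\omega_ib_ib_i^\top .$$

With $H=D^{-1}A$ and $0<\rho<1$, the outcomes satisfy

$$y_t=\rho Hy_t+\varepsilon_t=\rho Wy_t+\Delta y_t+\varepsilon_t,\qquad\Delta=\rho(H-W).\tag{1}$$

This is Example 2 of CHW, with a row-normalized true network as in their simulations. We write $\mu=1-\rho$ and maintain the following assumption, in which $C_0$ is a constant.

**(A1) (Design)** The recorded graph is connected and has degrees at most $C_0$. The $2s$ endpoints are independent and uniform on $\{1,\dots,p\}$, and $\omega_i\in[1/C_0,C_0]$. Moreover, $s=p^{\alpha+o(1)}$ with $0<\alpha<1$.

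Under (A1), $\Delta$ has at most $2(C_0+1)s$ nonzero entries. Loops and repeated edges are allowed, but with probability tending to one there are none.

An estimator is a set $\hat E$ of unordered pairs. We measure its quality by

$$\operatorname{ov}(\hat E)=\frac{\#\{i:\{j_i,k_i\}\in\hat E\}}{\max(s,|\hat E|)}.$$

If $\operatorname{ov}(\hat E)\to1$ in probability, then the fractions of missed links and of false discoveries both vanish.

### 2.3 Estimation

Let $\tau=\log^3p$. The estimator has three steps.

1. Compute $u_{j,t}=(L_0y_t)_j$ and $u_j=(u_{j,t})_{t\le n}$. Flag the units in $F=\{j:|u_j|_\infty>\tau\}$.
2. Give each flagged unit a signature $S_j$. If all weights are known to equal one, use $S_j=(y_j,y_j+u_j)$ and the map $J(a,a')=(a',a)$. If the weights are unknown, use $S_j=u_j$ and $Ja=-a$.
3. Call distinct $j,k\in F$ *compatible* if $|S_j-JS_k|_\infty\le2\tau$. Let $\hat E$ consist of the pairs whose members are compatible with each other and with no third unit.

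The procedure uses no instruments and no knowledge of $\rho$ or $s$.

## 3 Main results

### 3.1 Consistency of the estimator $\hat E$

We use the following conditions.

**(A2) (Growth)** For some $1\le d<4$, $|\mathcal B(j,r)|\le C_0r^d$ for all $j$ and all $r\ge1$.

**(A3) (Persistence)** $\mu=p^{-\beta+o(1)}$ for some $\beta>0$.

**(A4) (Errors)** Given some $\sigma$-field $\mathcal F$ that contains the links and weights, the $\varepsilon_{j,t}$ are independent with densities bounded by $C_0$. In addition, $\mathrm P(\max_{j,t}|\varepsilon_{j,t}|\le\log^2p)\to1$.

Because of the conditioning, the errors may contain light-tailed fixed effects, covariates and serially dependent common factors. The next condition is optional and improves the exponent.

**(A5) (Green function)** The diagonal entries of $(L_0+p^{-2/d})^{-1}$ are at most $C_0\log p$.

Define

$$\xi=\min\Big\{\frac\beta2,\ \frac{1-\alpha}{\min(d,2)},\ \frac1d\Big\}>0.\tag{2}$$

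The number $p^\xi$ plays the role of a correlation length. It is limited by the distance from the unit root, by the latent links themselves, and by the size of the network.

#### 3.1.1 Concentration

**LEMMA 3.1.** Under (A1), there is a constant $\bar D$ such that $\mathcal E=\{\max_jD_{jj}\le\bar D\}$ has probability tending to one. On $\mathcal E$, with $M=(I-\rho H)^{-1}$,

$$|Ly_t|_\infty\le2\bar D|\varepsilon_t|_\infty,\qquad c(L+\mu)^{-2}\preceq MM^\top\preceq C(L+\mu)^{-2}.$$

*Proof.* The probability that some unit occurs $m$ or more times as an endpoint is at most $p(2s/p)^m$. This vanishes for fixed $m>1/(1-\alpha)$.

The matrix $\mu M$ is row-stochastic, so $\mu|y_t|_\infty\le|\varepsilon_t|_\infty$. The first inequality follows from $Ly_t=D(\varepsilon_t-\mu Hy_t)$.

Next, $M=\Lambda^{-1}D$ with $\Lambda=\rho L+\mu D$. Both $\Lambda$ and $L+\mu$ are symmetric and at least $\mu I$. Their difference $\mu(A-I)$ has spectral norm at most $\mu(1+\bar D)$. Hence $|\Lambda f|_2$ and $|(L+\mu)f|_2$ agree within a factor $2+\bar D$ for every $f$. The squares of the two matrices are therefore comparable in the semidefinite order, and so are the inverses of these squares. Finally, $I\preceq D\preceq\bar DI$. ∎

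For a Laplacian $L'$ with diagonal at most $\bar D$, consider the walk with symmetric transition matrix $I-L'/\bar D$. Stop it at an independent time $T_\theta$ with $\mathrm P(T_\theta=m)=(1-q)q^m$, $m\ge0$, where $q=\bar D/(\bar D+\theta)$. By the Neumann series,

$$\theta(L'+\theta)^{-1}e_j\ \text{ is the law of the final position of the walk started at }j.\tag{3}$$

We call the walk for $L'=L_0$ the *recorded walk*. Fix $\eta\in(0,\xi)$, and put $r_0=p^{\xi-\eta}$ and $\theta_0=\tau/r_0^2$. A link is *good* if it has the following two properties, and *bad* otherwise.

- Its endpoints are more than $2r_0$ apart.
- From either endpoint, the recorded walk visits an endpoint of another link during $[0,T_{\theta_0}]$ with probability at most $1/8$, given the links.

In particular, a good link shares no endpoint with another link.

**LEMMA 3.2.** Assume (A1)–(A3), and let $p$ be large.

(i) If $\sqrt\tau\le r\le p$ and $\theta=\tau/r^2$, the recorded walk from $j$ leaves $\mathcal B(j,r)$ by time $T_\theta$ with probability at most $p^{-2}$.

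(ii) The expected fraction of bad links tends to zero.

*Proof.* Let $m=\lfloor r^2/(12\log p)\rfloor$. Since $\theta\le1$, we have $\mathrm P(T_\theta>m)=q^{m+1}\le\exp(-c\log^2p)$. By Lemma A.1, the walk is at a given unit outside the ball at a given time up to $m$ with probability at most $2p^{-6}$. There are at most $p^3$ such pairs of units and times. This proves (i).

By (i) and $\mathrm ET_{\theta_0}=\bar D/\theta_0$, the expected number of units visited up to $T_{\theta_0}$ is at most $Cr_0^{\min(d,2)}$. The endpoints of the other links are uniform and independent of the walk. The conditional probability in the definition of a good link therefore has mean at most $Csr_0^{\min(d,2)}/p\to0$. The two endpoints of a link are within distance $2r_0$ with probability at most $Cr_0^d/p\to0$. Markov's inequality gives (ii). ∎

#### 3.1.2 Identification

The next lemma shows that the outcomes at the ends of good links are widely dispersed, in spite of the feedback through all the other links.

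**LEMMA 3.3.** Assume (A1)–(A3) and $\mathcal E$, and let $p$ be large. Let $\tau^{2/(4-d)}\le r\le r_0$ and $V=r^{4-d}/\tau^2$. Let $\mathcal I$ consist of one or two good links whose endpoints are pairwise more than $2r$ apart. Then every $x\in\mathbb R^p$ supported on these endpoints satisfies

$$|M^\top x|_2^2\ge cV\sum_{i\in\mathcal I}(x_{j_i}+x_{k_i})^2+cV'|x|_2^2,\tag{4}$$

with $V'=V^{1/3}$. Under (A5), we may instead take $V'=V/\log^2p$.

*Proof.* Put $\theta=\tau/r^2$. Then $\mu\le\theta\le1$ and $1\le V\le r^3$. Let $L^-$ be the Laplacian without the links in $\mathcal I$, and define

$$f=(L+\theta)^{-1}x,\qquad z=(L^-+\theta)f=x-\sum_{i\in\mathcal I}\omega_i(b_i^\top f)b_i.$$

Lemma 3.1 and $\mu\le\theta$ give $|M^\top x|_2\ge c|f|_2$. The vector $z$ is supported on the endpoints of $\mathcal I$. Writing $f_*$ for the largest value of $|f_v|$ over these endpoints, we have

$$x_{j_i}+x_{k_i}=z_{j_i}+z_{k_i},\qquad|x|_1\le|z|_1+Cf_*.\tag{5}$$

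**Step 1.** Start the walk for $L^-$ at an endpoint $a$ of $\mathcal I$. It can be coupled with the recorded walk until it meets an endpoint of a link outside $\mathcal I$. By goodness, $\theta\ge\theta_0$ and Lemma 3.2(i), it stops in $\mathcal B(a,r)$ with probability at least $3/4$. The balls around the endpoints are disjoint, so it stops in one of the others with probability at most $1/4$. By (3),

$$\tfrac12|z|_1\le\sum_a\Big|\theta\sum_{v\in\mathcal B(a,r)}f_v\Big|\le C\theta r^{d/2}|f|_2 .$$

Thus

$$|f|_2^2\ge cV|z|_1^2.\tag{6}$$

**Step 2.** We claim that $|f_v-f_{v'}|\le|z|_1$ on every recorded edge. Suppose $f_v>f_{v'}$, and let $U=\{l:f_l\ge f_v\}$. The sum of $L^-f$ over $U$ is the weighted sum of the drops of $f$ along the edges leaving $U$, so it is at least $f_v-f_{v'}$. The entries of $L^-f=z-\theta f$ add to zero, so the same sum is at most $(|z|_1+\theta|f|_1)/2$. By (3), $\theta|f|_1\le|z|_1$, which proves the claim.

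**Step 3.** We show that $|f|_2^2\ge cV^{1/3}f_*^2$. If $|z|_1\ge V^{-1/3}f_*$, this follows from (6). Otherwise, Step 2 gives $|f_v|\ge f_*/2$ on a ball of radius $V^{1/3}/2$. Since the graph is connected and $V^{1/3}\le p$, this ball contains at least $V^{1/3}/2$ units, and the bound follows again. Together with (5) and (6), it gives (4) with $V'=V^{1/3}$.

**Step 4.** Since $\theta\ge p^{-2/d}$, we have $0\preceq(L^-+\theta)^{-1}\preceq(L_0+p^{-2/d})^{-1}$. Under (A5), all entries of $(L^-+\theta)^{-1}$ are therefore bounded by $C_0\log p$. Hence $f_*\le C_0|z|_1\log p$, and (5) and (6) give the second value of $V'$. ∎

**THEOREM 3.1 (Recovery from a bounded panel).** Let $n$ be fixed and assume (A1)–(A4). Then $\operatorname{ov}(\hat E)\to1$ in probability whenever

$$\alpha<n\nu\xi,\tag{7}$$

where

- (i) $\nu=(4-d)/6$ for unknown weights;
- (ii) $\nu=2(4-d)/3$ for known unit weights;
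- (iii) $\nu=4-d$ for known unit weights, if (A5) also holds.

In particular, for every $\alpha<1$ and $\beta>0$, some fixed $n$ suffices.

*Proof.* Choose $\eta$ so that $\alpha<n\nu(\xi-\eta)$. Attach a *mark* to each end of a good link $(j,k)$. In case (i), let $m_j=\omega(y_k-y_j)$, where $\omega$ is the weight of the link. In the other cases, let $m_j=(y_j,y_k)$. In all cases, let $m_k=Jm_j$. Call a good link *separated* if each of its two marks is more than $6\tau$ in sup-norm from the mark of every other good endpoint, including its own partner.

**Step 1: almost all links are separated.** Condition on $\mathcal F$ and work on $\mathcal E$. For a good link $(j,k)$, apply (4) with $r=r_0$ and $x=e_j-e_k$. Lemma A.2 then shows that $|m_j-m_k|_\infty\le6\tau$ has probability at most $C\tau/\sqrt{V'}\to0$.

Now take two good links $(j,k)$ and $(j',k')$. Let $\delta\ge1$ be the distance between their sets of endpoints, and put $r=\min(r_0,\delta/3)$. We claim that

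$$\mathrm P(|m_j-m_{j'}|_\infty\le6\tau\mid\mathcal F)\le(\log p)^Cr^{-n\nu}.\tag{8}$$

This is trivial if $r<\tau^{2/(4-d)}$, so suppose that Lemma 3.3 applies. In cases (ii) and (iii), let $\Gamma=(e_j-e_{j'},\,e_k-e_{k'})$. By (4),

$$\det(\Gamma^\top MM^\top\Gamma)\ge cVV'.$$

By Lemma A.2, each period contributes a factor of at most $C\tau^2(VV')^{-1/2}$. In case (i), the difference of the marks in period $t$ is $x^\top y_t$ with $|x|_2\ge c$, and the factor is at most $C\tau/\sqrt{V'}$. The periods are conditionally independent, which proves (8). The other pairs of endpoints are covered by relabelling.

For two independently drawn links, $\mathrm P(\delta\le l)\le Cl^d/p$ for $l\ge1$. Split the range of $\delta$ dyadically and sum (8) over the other links. The probability that $\mathcal E$ holds and a given link is good but not separated is then at most

$$o(1)+s(\log p)^C\Big(r_0^{-n\nu}+\frac1p\sum_{1\le2^l\le2r_0}2^{l(d-n\nu)}\Big)\le o(1)+s(\log p)^C\big(r_0^{-n\nu}+p^{-1}\big).$$

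Here we used $r_0^d\le p$. The right-hand side tends to zero.

**Step 2: almost all separated links are found.** By Lemma 3.1 and (A4), $\max_t|Ly_t|_\infty\le\tau$ with probability tending to one. On this event, $F$ contains only endpoints, so $|\hat E|\le s$. Moreover, $|S_j-m_j|_\infty\le\tau$ at every good endpoint. The two ends of a separated link $(j,k)$ are therefore flagged and compatible.

Suppose a third unit $v$ is compatible with $j$. Then $|S_v-m_k|_\infty\le3\tau$. If $v$ were a good endpoint, we would have $|m_v-m_k|_\infty\le4\tau$, contrary to separation. So $v$ is an endpoint of a bad link. Its signature can be within $3\tau$ of at most one mark of a separated link. Hence each bad link spoils at most two separated links. Step 1 and Lemma 3.2(ii) complete the proof. ∎

**REMARK 3.1 (Discussion on the rate).** Take any focus satisfying (A1) and (A2) with $d=2$, the natural growth order for a geographic contiguity network, and let $\beta\ge1$. One cross-section then suffices for $\alpha<2/5$ with unit weights, and for $\alpha<1/7$ with unknown weights. No symmetry of the focus under translations is needed.

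### 3.2 Lower bounds on the panel length

For the lower bounds, we give the statistician more information.

**(A6) (Gaussian benchmark)** All weights equal one, and $\varepsilon_{j,t}=\gamma X_{j,t}+\zeta_{j,t}$ for a fixed $\gamma$. The $X_{j,t}$ and $\zeta_{j,t}$ are independent standard normal variables, independent of the links. The covariates $X_{j,t}$ are observed, and $\rho$, $\gamma$ and $s$ are known.

Thus valid instruments are available when $\gamma\ne0$. For fixed $n$, (A6) implies (A4).

#### 3.2.1 Exchange of endpoints

An *exchange* replaces two links $(j,k),(j',k')$ by $(j,k'),(j',k)$. It leaves $D$ unchanged. Let $L^-$ omit the two links, and put

$$Q=(L^-+\mu D/\rho)^{-1},\qquad b=e_j-e_k,\qquad b'=e_{j'}-e_{k'},\qquad\tilde B=(e_j-e_{k'},\,e_{j'}-e_k).$$

We have $I-\rho H=\rho D^{-1}(L+\mu D/\rho)$. By the matrix determinant lemma and Hadamard's inequality, the exchange multiplies $\det(I-\rho H)$ by at least

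$$\frac{\det(I_2+\tilde B^\top Q\tilde B)}{(1+b^\top Qb)(1+b'^\top Qb')}.\tag{9}$$

The numerator is at least one, and $Q\preceq(L^-+\mu)^{-1}$.

**LEMMA 3.4.** Assume (A1) and (A6), with $n$ arbitrary, and let $a,a',h\ge1$. Suppose that a rule, depending on the links and the data, declares some links *regular*, and that the following always hold.

- (R1) A regular link has distinct endpoints, shared with no other link.
- (R2) A regular link $(j,k)$ has $|y_j-\bar y|_2\le a\sqrt n$ and $|y_j-y_k|_2\le a'\sqrt n$.
- (R3) An exchange of two regular links multiplies $\det(I-\rho H)$ by at least $1/h$.

Let $\pi$ be the expected fraction of irregular links. For each $\eta\in(0,1)$ there is $C_\eta$ such that every estimator $\tilde E$ satisfies

$$\mathrm E\operatorname{ov}(\tilde E)\le\pi+\eta+(C_\eta aa'h)^n/s.$$

*Proof.* The prior on configurations $\mathbf e\in\{1,\dots,p\}^{2s}$ is uniform. Given the $p\times n$ data matrices $Y$ and $X$, the posterior is

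$$w(\mathbf e)\propto\det(I-\rho H_{\mathbf e})^n\exp\Big(-\tfrac12\sum_j|Z_{\mathbf e,j}|_2^2\Big),\qquad Z_{\mathbf e}=(I-\rho H_{\mathbf e})Y-\gamma X,$$

where $Z_{\mathbf e,j}$ is row $j$. Require in addition that a regular link has $|Z_{\mathbf e,v}|_2^2\le4n/\eta$ at both its endpoints $v$. By Markov's inequality, this raises $\pi$ by at most $\eta/2$.

Cover each of the two balls in (R2) by balls of radius $\sqrt n$. This divides the values of $(y_j-\bar y,\,y_j-y_k)$ into at most $(9aa')^n$ cells. Two regular links in one cell satisfy $|y_j-y_{j'}|_2\le2\sqrt n$ and $|y_k-y_{k'}|_2\le4\sqrt n$. Their exchange alters only four rows of $Z_{\mathbf e}$, each by at most $4\sqrt n$ in norm. It therefore multiplies $w$ by at least $\chi=h^{-n}e^{-Cn/\eta}$.

Let $N=\lceil4/(\eta\chi)\rceil$. Call a regular link *crowded* if its cell contains at least $N$ other regular links. At most $N(9aa')^n\le(C_\eta aa'h)^n$ regular links are not crowded.

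Fix the data and an ordered pair $(j,k)$. Let $\mathcal C$ be the set of configurations in which $(j,k)$ is a crowded link. Each $\mathbf e\in\mathcal C$ admits at least $N$ exchanges involving this link, each leading to a configuration of weight at least $\chi w(\mathbf e)$.

All the configurations obtained in this way, over all $\mathbf e\in\mathcal C$, are distinct. Indeed, by (R1), the units $j$ and $k$ each occur exactly once after the exchange. Their positions identify the two altered links, and hence $\mathbf e$. It follows that $N\chi\,w(\mathcal C)\le1$.

Every unordered pair is thus a crowded link with posterior probability at most $2/(N\chi)\le\eta/2$. Summing over the pairs in $\tilde E$, crowded links contribute at most $\eta/2$ to $\mathrm E\operatorname{ov}(\tilde E)$. Adding the irregular and the uncrowded links gives the result. ∎

To verify (R2), let $\Pi_i=(L-b_ib_i^\top+\mu)^{-1}$ and $R_i=b_i^\top\Pi_ib_i$. Let $pV_i$ be the trace of $\Pi_i^2$ on $\mathbf 1^\perp$.

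**LEMMA 3.5.** Assume (A1) and (A6), and suppose that $\mathrm P(V_i\le\bar V)\to1$ for a deterministic $\bar V$. Then, for $K\ge1$,

$$\mathrm P\big\{|y_{j_i}-\bar y|_2^2+(1+R_i)^2|y_{j_i}-y_{k_i}|_2^2>K^2n\bar V\big\}\le C/K^2+o(1).$$

*Proof.* Drop the index from $j,k,b$, and write $\Pi=(L+\mu)^{-1}$ and $e^\circ=e_j-\mathbf 1/p$. The Sherman–Morrison formula gives

$$\Pi b=\frac{\Pi_ib}{1+R_i},\qquad\Pi e^\circ=\Pi_ie^\circ-\frac{b^\top\Pi_ie_j}{1+R_i}\,\Pi_ib.$$

By the maximum principle, each column of $\Pi_i$ is largest on the diagonal. Hence $b^\top\Pi_ie_j$ and $-b^\top\Pi_ie_k$ are nonnegative. They add to $R_i$, so $|\Pi e^\circ|_2\le|\Pi_ie^\circ|_2+|\Pi_ib|_2$.

Given the links and on $\mathcal E$, Lemma 3.1 now bounds the mean of the quantity in the statement by $Cn(|\Pi_ie^\circ|_2^2+|\Pi_ib|_2^2)$. Given the other links, the term in parentheses has mean $3V_i$. Apply Markov's inequality on $\mathcal E\cap\{V_i\le\bar V\}$. ∎

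#### 3.2.2 Thresholds

The $d$-dimensional *torus* is the nearest-neighbour graph on $(\mathbb Z/\ell\mathbb Z)^d$, with $p=\ell^d$. We first show that the latent links limit the dispersion of the outcomes, however close $\rho$ is to one.

**LEMMA 3.6.** Let the focus be a torus with $d\le3$, and assume (A1), (A3) and unit weights. Fix $\eta>0$ and let $\theta=p^{-2\xi-\eta}$. With probability tending to one, every Laplacian $L^-$ obtained by deleting at most two latent links satisfies

$$L^-+\mu\succeq\tfrac12(L_0+\theta)\quad\text{on }\mathbf 1^\perp.$$

*Proof.* If $\xi=\beta/2$, then $\mu\ge\theta$ for large $p$. If $\xi=1/d$, then $L_0\succeq\theta I$ on $\mathbf 1^\perp$ for large $p$. In both cases the claim follows from $L^-\succeq L_0$.

Otherwise $\xi=(1-\alpha)/\min(d,2)$. Put $\kappa=\theta p/(2s)$, which is at most one for large $p$, and define

$$\Xi_i=\kappa(L_0+\theta)^{-1/2}b_ib_i^\top(L_0+\theta)^{-1/2}.$$

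By Lemma A.4, the spectral norm of $\Xi_i$ is at most $C\kappa\theta^{-1/2}$ if $d=1$, and at most $C\kappa\log p$ if $d=2,3$. In both cases it is eventually at most $p^{-\eta/3}$.

Since $\kappa\sum_i\mathrm Eb_ib_i^\top=\theta(I-\mathbf 1\mathbf 1^\top/p)$, we have $\sum_i\mathrm E\Xi_i\preceq I$ and $\sum_i\mathrm E\Xi_i^2\preceq p^{-\eta/3}I$. Lemma A.3 gives $\sum_i(\mathrm E\Xi_i-\Xi_i)\preceq I/4$ with probability tending to one. On this event, and on $\mathbf 1^\perp$,

$$L^-\succeq L_0+\kappa\sum_{i\text{ retained}}b_ib_i^\top\succeq\big(\tfrac34-2p^{-\eta/3}\big)(L_0+\theta).\qquad∎$$

**THEOREM 3.2 (Sharp thresholds).** Let the focus be a torus with $d\le3$, let $n$ be fixed, and assume (A1), (A3) and (A6). Define

$$\alpha^*=\begin{cases}\min\{n\beta,\ 2n/(2n+1)\},&d=1,\\ \min\{n\beta,\ n/(n+1)\},&d=2,\\ \min\{n\beta/2,\ n/(n+2)\},&d=3.\end{cases}$$

If $\alpha<\alpha^*$, then $\mathrm E\operatorname{ov}(\hat E)\to1$. If $\alpha>\alpha^*$, then $\sup_{\tilde E}\mathrm E\operatorname{ov}(\tilde E)\to0$, where the supremum is over all estimators.

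*Proof.* Let $\nu=2,2,1$ for $d=1,2,3$. By (2), $\alpha-n\nu\xi$ has the same sign as $\alpha-\alpha^*$. For $d=1$, the first claim is Theorem 3.1(ii). For $d=2,3$, it is Theorem 3.1(iii), because Lemma A.4 gives (A5).

Now let $\alpha>n\nu\xi$. Take a small $\eta\in(0,\xi)$ and $\theta=p^{-2\xi-\eta}$. No link is declared regular unless $\mathcal E$ and the event of Lemma 3.6 hold. On these events, monotonicity of eigenvalues and Lemma A.4 give

$$V_i\le\bar V:=C\theta^{-(4-d)/2}.$$

They also bound each factor in the denominator of (9) by $C\theta^{-1/2}$ if $d=1$, and by $C\log p$ if $d=2,3$. Put $a=p^\eta\bar V^{1/2}$. We require that a regular link satisfies (R1) and

$$|y_{j_i}-\bar y|_2^2+(1+R_i)^2|y_{j_i}-y_{k_i}|_2^2\le a^2n.\tag{10}$$

By Lemma 3.5 and $s/p\to0$, these requirements fail with vanishing probability.

*Dimensions two and three.* Take $a'=a$ and $h=C\log^2p$. Then $aa'h\le p^{\nu\xi+C\eta}$ for large $p$.

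*Dimension one.* Put $r=p^{\xi-\eta}$. Require also that no other endpoint, including $k_i$, is within distance $2r$ of $j_i$. This fails with probability at most $Csr/p\to0$.

The tent $\phi_j(v)=\{1-\operatorname{dist}(v,j)/r\}_+$ at the first endpoint of a regular link vanishes at all other endpoints. Since $\mu r^2\le1$, its quadratic forms under $\Pi_i^{-1}$ and under $Q^{-1}$ are at most $C(1/r+\mu r)\le C/r$. The Cauchy–Schwarz inequality and $b_i^\top\phi_j=1$ give $R_i\ge cr$. Hence (10) gives (R2) with $a'=Ca/r$.

For two regular links and $x\in\mathbb R^2$, the function $f=x_1\phi_j+x_2\phi_{j'}$ satisfies $\tilde B^\top f=x$. So, for $x\neq0$,

$$x^\top\tilde B^\top Q\tilde Bx\ge\frac{|x|_2^4}{f^\top Q^{-1}f}\ge cr|x|_2^2.$$

The numerator of (9) is thus at least $cr^2$, and (R3) holds with $h=C/(\theta r^2)=Cp^{3\eta}$. Again $aa'h\le p^{\nu\xi+C\eta}$ for large $p$.

In each dimension, $(C_\eta aa'h)^n/s\to0$ once $\eta$ is small enough. Lemma 3.4 yields $\limsup_p\sup_{\tilde E}\mathrm E\operatorname{ov}(\tilde E)\le\eta$. Let $\eta\downarrow0$. ∎

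For a general focus, let $0=\lambda_1<\lambda_2\le\dots\le\lambda_p$ be the eigenvalues of $L_0$, and put

$$V_0=\frac1p\sum_{l\ge2}(\lambda_l+1-\rho)^{-2}.$$

**THEOREM 3.3 (General lower bound).** Assume (A1) and (A6), and let $n$ and $\rho\in(0,1)$ depend arbitrarily on $p$. For each $\eta>0$ there is $c>0$ such that

$$n\le\frac{c\log p}{\log(2+V_0)}\quad\text{implies}\quad\limsup_{p\to\infty}\ \sup_{\tilde E}\mathrm E\operatorname{ov}(\tilde E)\le\eta .$$

*Proof.* Adding links raises the Laplacian eigenvalues, so $V_i\le V_0$. By the Cauchy–Schwarz inequality, $\mathrm E\,b_i^\top(L_0+\mu)^{-1}b_i\le2V_0^{1/2}$.

For a constant $K\ge1$, call link $i$ regular if it satisfies (R1), satisfies (R2) with $a=a'=K(1+V_0)^{1/2}$, and has $b_i^\top(L_0+\mu)^{-1}b_i\le K^2V_0^{1/2}$. Lemma 3.5 and Markov's inequality give $\pi\le C/K^2+o(1)$. By (9), condition (R3) holds with $h=(1+K^2V_0^{1/2})^2$.

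Choose $K$ so that $C/K^2\le\eta/2$, and apply Lemma 3.4 with $\eta/2$. Its last term is at most $(2+V_0)^{C'n}/s\le p^{C'c}/s$, for a constant $C'$ that depends on $\eta$. This vanishes for $c<\alpha/C'$. ∎

**REMARK 3.2 (Discussion on the conditions).** Theorem 3.3 has two consequences for recovering a fixed positive fraction of the links.

- Since $V_0\le(1-\rho)^{-2}$, order $\log p$ periods are needed if $\rho$ stays away from one. Unboundedly many are needed if $1-\rho=p^{-o(1)}$.
- By Lemma A.4, a torus needs at least order $\log p/\log\log p$ periods if $d=4$, and at least order $\log p$ if $d\ge5$, whatever the value of $\rho$.

**REMARK 3.3 (Scope).** Under (A2)–(A4) the outcomes have diverging dispersion, so our designs lie outside the bounded-moment conditions of CHW. The results concern sparse foci and uniformly placed undirected links. They give recovery of almost all links, not of all. The exponents are shown to be sharp only for tori with unit weights, and we make no claim at $\alpha=\alpha^*$.

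## Appendix

### A.1 Auxiliary Lemmas

**LEMMA A.1** (Carne–Varopoulos bound; Carne, 1985). Let $P$ be a symmetric transition matrix whose off-diagonal entries are supported on the edges of a graph. Then, for $m\ge1$,

$$P^m(j,v)\le2\exp\{-\operatorname{dist}(j,v)^2/(2m)\}.$$

**LEMMA A.2** (Theorem 1.1 of Rudelson and Vershynin, 2015). Let $\varepsilon\in\mathbb R^p$ have independent coordinates with densities bounded by $C_0$. Its orthogonal projection onto any $m$-dimensional subspace has density at most $(CC_0)^m$, where $C$ is absolute. By a linear change of variables, for an $m\times p$ matrix $G$ of rank $m$, the density of $G\varepsilon$ is at most $(CC_0)^m\det(GG^\top)^{-1/2}$.

**LEMMA A.3** (Theorem 1.4 of Tropp, 2012). Let $Z_i$ be independent, mean-zero, symmetric $p\times p$ matrices with $\lambda_{\max}(Z_i)\le R$ and $\sum_i\mathrm EZ_i^2\preceq vI$. Then, for $x>0$,

$$\mathrm P\Big\{\lambda_{\max}\Big(\sum_iZ_i\Big)\ge x\Big\}\le p\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$

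### A.2 Spectral Sums on the Torus

**LEMMA A.4.** For the $d$-dimensional torus and $\theta>0$, let $\sigma_a(\theta)=p^{-1}\sum_{l\ge2}(\lambda_l+\theta)^{-a}$. Then $\lambda_2\ge cp^{-2/d}$, and

$$\sigma_1(\theta)\le C\begin{cases}\theta^{-1/2},&d=1,\\ \log p,&d\ge2,\end{cases}\qquad\sigma_2(\theta)\le C\begin{cases}\theta^{-(4-d)/2},&d\le3,\\ \log p,&d=4,\\ 1,&d\ge5.\end{cases}$$

Moreover, for all $j$ and $k$,

$$[(L_0+\theta)^{-1}]_{jj}=(p\theta)^{-1}+\sigma_1(\theta),\qquad(e_j-e_k)^\top(L_0+\theta)^{-1}(e_j-e_k)\le4\sigma_1(\theta).$$

*Proof.* The Fourier vectors diagonalize $L_0$, and their entries have modulus $p^{-1/2}$. This gives the last two statements. The eigenvalue at an integer frequency $v\in(-\ell/2,\ell/2]^d$ is

$$4\sum_{i\le d}\sin^2(\pi v_i/\ell)\ge16|v|_2^2/\ell^2,$$

which gives the bound on $\lambda_2$. Comparing each nonzero frequency with the unit cube around it yields

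$$\sigma_a(\theta)\le C\int_{1/(2\ell)}^{C}\frac{x^{d-1}}{(x^2+\theta)^a}\,dx.$$

For the two bounds that involve $\theta$, extend the integral to $(0,\infty)$ and rescale. For the others, set $\theta=0$ and integrate. ∎
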